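# Every Complete Countably Axiomatized Infinitary Probability Logic Is Canonical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitary probability logic ($\mathsf{PL}_{\omega_1}$) has countable conjunctions and, for each rational $r\in[0,1]$, a modal operator 'with probability at least $r$'. It is interpreted over Markov processes on arbitrary measurable spaces.

We prove that every countably axiomatized extension of $\mathsf{PL}_{\omega_1}$ which is complete for a class of Markov processes is canonical, that is, valid in its canonical process over some countable fragment. The logic of a class is countably axiomatized exactly when the types realized in the class form a Borel set, and exactly when it has an axiom of an explicit syntactic form. We also prove Goldblatt-Thomason theorems for definability by a set of infinitary formulas, by one formula, and by one complete axiom. In these theorems sub-processes are allowed to be non-measurable. For classes of countable Markov chains closed under sub-processes, zigzag images and countable disjoint unions, countable axiomatizability is equivalent to definability in $\mathcal L_{\omega_1\omega}$.

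## 1 Introduction

Probability logic ($\mathsf{PL}$) describes a Markov process through formulas $L_r\varphi$, which say that the next state satisfies $\varphi$ with probability at least $r$. A finite formula looks only finitely many steps ahead. Long-run behaviour therefore calls for the infinitary logic $\mathsf{PL}_{\omega_1}$, in which countable conjunctions are allowed. Logics of this kind have been used for type spaces [17] and for properties such as stationarity and recurrence [3].

Two questions can be asked about a class of processes. Is it *defined* by some axioms? If so, can the axioms be chosen *complete*, so that they prove everything valid in the class? For Kripke frames, the Goldblatt-Thomason theorem [11] answers the first question for elementary classes. The second has a well-known family of sufficient conditions. Sahlqvist axioms [21] and logics of elementary classes [6] are canonical, and canonical logics are complete. These conditions are not necessary. The McKinsey axiom is complete [7] but not canonical [9], and some canonical logics are determined by no elementary class [10].

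Chopoghloo, Pourmahdian and Zoghifard [4] gave a Goldblatt-Thomason theorem for $\mathsf{PL}$. It applies to classes closed under an ultrafilter extension derived from the Stone duality of [13]. They left the corresponding theorem for $\mathsf{PL}_{\omega_1}$ as an open problem.

In this paper we answer both questions for $\mathsf{PL}_{\omega_1}$. The *type* of a state in a model is the set of finitary formulas true there. Let $S(\mathcal K)$ be the set of types realized in models over members of a class $\mathcal K$. Our main result (Theorems 5.3 and 5.9) says that for every class $\mathcal K$ of Markov processes the following are equivalent:

1. the infinitary logic of $\mathcal K$ is axiomatized by countably many formulas;
2. it is canonical over some countable fragment;
3. it is axiomatized by a *uniform axiom*, a formula built in a prescribed way from inequalities between expectations;
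4. $S(\mathcal K)$ is a Borel set.

Thus, for countably many axioms, canonicity is necessary as well as sufficient for completeness. Uniform axioms play the part of Sahlqvist formulas, and they account for all complete countably axiomatized logics.

Concerning definability, we show that a class is definable by a set of infinitary formulas exactly when it is closed under disjoint unions, sub-processes and zigzag images and is determined by its countably generated members. Unlike [4], we allow non-measurable sub-processes, and we assume no closure under ultrafilter extensions. Such a class is definable by one formula exactly when its set of types is coanalytic (Theorem 4.3). It is definable by a complete axiom exactly when it is closed under ultrafilter extensions relative to some countable fragment (Corollary 5.4). So the extra hypothesis of [4], once relativized to a fragment, is precisely what separates definability from complete axiomatizability.

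The main difficulty is to obtain canonicity from completeness. We show that, for formulas depending on a real parameter, provability from countably many axioms is a $\boldsymbol\Sigma^1_2$ condition. On the other hand, validity in a class whose set of types is coanalytic but not Borel can express every $\boldsymbol\Pi^1_2$ condition. The argument takes place in ZFC.

Several ingredients have precedents. The theorem on sets of formulas follows the pattern of the co-Birkhoff theorem [20, 5], applied to the universal model of [19, 14]; see [15] for a finitary coalgebraic Goldblatt-Thomason theorem. The use of complexity as an obstruction to modal completeness goes back to Thomason [22], and descriptive set theory is used in [18] to exclude countable measurable logics for a notion of bisimilarity. Our syntactic characterization is a relative of Malitz's preservation theorem [16]. It uses the terms of Riesz modal logic [8] and weights modelled on the universal weak modulus of [1]. For a different infinitary modal language, all axiomatic extensions are shown in [2] to be complete when truth is taken modulo a $\sigma$-ideal. Here validity means truth at every state.

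Section 2 fixes notation and lists the facts we quote. Section 3 develops the constructions on processes and types. Section 4 proves the Goldblatt-Thomason theorem. Section 5 proves the main result and gives examples. Section 6 treats countable Markov chains, where the Borel condition becomes definability in $\mathcal L_{\omega_1\omega}$.

## 2 Preliminaries

Let $\mathbb N=\{1,2,\dots\}$, $\mathbb P=\{p_1,p_2,\dots\}$ and $\mathbb Q_0=\mathbb Q\cap[0,1]$. The formulas of $\mathsf{PL}_{\omega_1}$ are given by
$$\varphi::=p\mid\neg\varphi\mid\bigwedge_{i\in I}\varphi_i\mid L_r\varphi,$$
where $p\in\mathbb P$, $I$ is countable and $r\in\mathbb Q_0$. We write $\mathsf{PL}$ for the countable set of formulas in which all conjunctions are finite, and reserve the letter $\beta$ for its members. Put $\varphi^\Box=\bigwedge_{n\ge0}L_1^n\varphi$.

**Definition 2.1.** A *Markov process* is a triple $\mathfrak P=\langle\Omega,\Sigma,T\rangle$, where $\langle\Omega,\Sigma\rangle$ is a possibly empty measurable space, each $T(w,\cdot)$ is a probability measure on $\Sigma$, and each $T(\cdot,N)$ is measurable. A *model* $\mathfrak M$ over $\mathfrak P$ is given by a valuation $v:\mathbb P\to\Sigma$. Truth sets $[\![\varphi]\!]_{\mathfrak M}$ are defined by the usual clauses for the connectives, together with $[\![p]\!]_{\mathfrak M}=v(p)$ and
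$$[\![L_r\varphi]\!]_{\mathfrak M}=\{w\mid T(w,[\![\varphi]\!]_{\mathfrak M})\ge r\}.$$

A formula is *valid in* $\mathfrak M$ if it holds at all states, and *valid in* $\mathfrak P$ if it is valid in all models over $\mathfrak P$. We write $\vDash\varphi$ if it is valid in all processes. The set of formulas valid in all members of $\mathcal K$ is $\mathrm{Log}(\mathcal K)$. The class *defined* by a set $\Gamma$ of formulas is $\mathcal C_\Gamma=\{\mathfrak P\mid\mathfrak P\vDash\Gamma\}$.

Let $T^n$ be the $n$-step kernel, with $T^0(w,\cdot)$ the point mass at $w$, and put
$$\lambda_w=\sum_{n\ge0}2^{-n-1}T^n(w,\cdot).$$
Then $\varphi^\Box$ holds at $w$ if and only if $\lambda_w([\![\varphi]\!]_{\mathfrak M})=1$. For measurable $h\ge0$ we have
$$h(w)\le2\int h\,d\lambda_w,\qquad \iint h(x')\,T(x,dx')\,\lambda_w(dx)\le2\int h\,d\lambda_w.\tag{1}$$

A *substitution* $\sigma$ assigns a formula of $\mathsf{PL}_{\omega_1}$ to each variable. Let $\mathfrak M^\sigma$ be the model over the same process with valuation $p\mapsto[\![\sigma p]\!]_{\mathfrak M}$. Then $[\![\sigma\varphi]\!]_{\mathfrak M}=[\![\varphi]\!]_{\mathfrak M^\sigma}$.

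**Definition 2.2.** A *logic* is a set of formulas which contains every $\varphi$ with $\vDash\varphi$ and is closed under modus ponens, countable conjunction, necessitation (from $\varphi$ infer $L_1\varphi$) and substitution. The least logic containing $\varphi$ is $\Lambda_\varphi$. A logic is *countably axiomatized* if it is generated by countably many formulas, or equivalently has the form $\Lambda_\varphi$. It is *complete* if it has the form $\mathrm{Log}(\mathcal K)$.

For Hilbert calculi generating the formulas valid in all processes, see [3, Section 3] and the works cited there. Every $\mathrm{Log}(\mathcal K)$ is a logic. Hence $\varphi$ and $\Lambda_\varphi$ define the same class $\mathcal C_\varphi$, and $\Lambda_\varphi$ is complete if and only if $\Lambda_\varphi=\mathrm{Log}(\mathcal C_\varphi)$. In that case we call $\varphi$ a *complete axiom*.

**Lemma 2.3.** *We have $\psi\in\Lambda_\varphi$ if and only if there are substitutions $\sigma_1,\sigma_2,\dots$ with $\vDash(\bigwedge_i\sigma_i\varphi^\Box)\to\psi$.*

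*Proof.* All such $\psi$ lie in $\Lambda_\varphi$, and they include $\varphi$ and the valid formulas. They are closed under modus ponens and conjunction, by merging sequences of substitutions, and under substitution, by composing. They are closed under necessitation because the antecedent $\alpha$ satisfies $\vDash\alpha\to L_1\alpha$. ∎

A subset of $2^{\mathbb N}$ is $\boldsymbol\Sigma^1_2$ if it is the projection of a coanalytic subset of $2^{\mathbb N}\times2^{\mathbb N}$, and $\boldsymbol\Pi^1_2$ if its complement is $\boldsymbol\Sigma^1_2$. We use the elementary closure properties of analytic sets and the following results, all of which are in [12].

**Fact 2.4.** *Let $X$ and $Y$ be standard Borel spaces.*

1. *(Lusin-Souslin) An injective Borel map $X\to Y$ sends Borel sets to Borel sets.*
2. *For coanalytic $C\subseteq X$ there is a Borel map $x\mapsto W_x$ into the linear orders on $\mathbb N$ such that $x\in C$ if and only if $W_x$ is a well-order. For each $\alpha<\omega_1$, the well-orders of type at most $\alpha$ form a Borel set.*
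3. *Analytic sets are universally measurable. (Kondô-Tugué) If $K$ is a Markov kernel on $X$ and $A\subseteq Y\times X$ is analytic, then $\{(y,x)\mid K(x,A_y)>r\}$ is analytic for each real $r$. Consequently $\{(y,x)\mid K(x,A_y)\ge r\}$ is analytic for analytic $A$ and coanalytic for coanalytic $A$.*
4. *(Borel codes) There are a coanalytic set $D\subseteq2^{\mathbb N}$, an analytic set $A\subseteq2^{\mathbb N}\times X$ and a coanalytic set $C\subseteq2^{\mathbb N}\times X$ such that $A_c=C_c$ for $c\in D$, and these sections are exactly the Borel subsets of $X$.*
5. *Some $\boldsymbol\Pi^1_2$ set is not $\boldsymbol\Sigma^1_2$. The set of well-founded trees on $\mathbb N$ is not Borel.*

## 3 Some Model-Theoretic Concepts

We first describe the constructions that occur in the Goldblatt-Thomason theorem.

**Definition 3.1.** Let $\mathfrak P=\langle\Omega,\Sigma,T\rangle$ and $\mathfrak P'=\langle\Omega',\Sigma',T'\rangle$ be Markov processes.

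1. A *morphism* $\mathfrak P\to\mathfrak P'$ is a measurable map $f$ with $T(w,f^{-1}(N'))=T'(f(w),N')$ for all $w$ and $N'\in\Sigma'$. If $f$ is surjective, then $\mathfrak P'$ is a *zigzag image* of $\mathfrak P$.
2. A set $X\subseteq\Omega$, not necessarily measurable, is a *sub-process* if $T(w,N)=0$ whenever $w\in X$ and $N\in\Sigma$ is disjoint from $X$. It carries the $\sigma$-algebra $\{N\cap X\mid N\in\Sigma\}$ and the kernel $(w,N\cap X)\mapsto T(w,N)$.
3. An *event sub-process* is a Markov process obtained by restricting $T$ to a $\sigma$-subalgebra of $\Sigma$. It is *countably generated* if this $\sigma$-subalgebra is.
4. In a *disjoint union* of processes, a set is measurable if its part in each summand is measurable, and each state moves as in its own summand.

The condition in (2) makes the kernel well defined and countably additive, and the inclusion is then a morphism. An event sub-process is a zigzag image under the identity map.

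**Definition 3.2.** A class $\mathcal C$ has the *GT$^+$-property* if it is closed under disjoint unions, sub-processes and zigzag images, and contains each process all of whose countably generated event sub-processes are in $\mathcal C$.

This is the GT-property of [4], with closure under non-measurable sub-processes in place of reflection of ultrafilter extensions.

**Lemma 3.3.** *If $f:\mathfrak P\to\mathfrak P'$ is a morphism and the models $\mathfrak M,\mathfrak M'$ satisfy $v(p)=f^{-1}(v'(p))$ for all $p$, then $[\![\varphi]\!]_{\mathfrak M}=f^{-1}([\![\varphi]\!]_{\mathfrak M'})$ for all $\varphi$. Every class $\mathcal C_\Gamma$ has the GT$^+$-property.*

*Proof.* The first assertion is an induction on $\varphi$. It gives the three closure conditions, since valuations extend from sub-processes, pull back from images and restrict to summands.

Suppose that a model $\mathfrak M$ refutes a member of $\Gamma$. Let $\mathcal B_{\mathfrak M}=\{[\![\beta]\!]_{\mathfrak M}\mid\beta\in\mathsf{PL}\}$, and let $\Sigma'$ be the $\sigma$-algebra generated by this countable algebra. The function $T(\cdot,N)$ is $\Sigma'$-measurable for $N\in\mathcal B_{\mathfrak M}$, hence for $N\in\Sigma'$ by Dynkin's lemma. So $\Sigma'$ gives a countably generated event sub-process, in which the same valuation refutes the same formula. ∎

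### 3.1 Types

The *type* of a state $w$ is $\mathrm{tp}_{\mathfrak M}(w)=\{\beta\in\mathsf{PL}\mid w\in[\![\beta]\!]_{\mathfrak M}\}$. Let $Z_{\mathfrak M}$ be the set of types of states of $\mathfrak M$, and let $Z\subseteq2^{\mathsf{PL}}$ be the set of all types in all models. The canonical model theorem for $\mathsf{PL}$ can be stated as follows.

**Fact 3.4** ([14]; see also [3, Section 2.3]). *The set $Z$ is Borel in $2^{\mathsf{PL}}$. There is a Markov kernel $T_Z$ on its Borel sets such that, under the valuation $p\mapsto\{z\mid p\in z\}$, each $z\in Z$ has type $z$.*

We denote this model, and also its process, by $\mathfrak Z$. We abbreviate $[\![\varphi]\!]_{\mathfrak Z}$ to $[\varphi]$.

**Lemma 3.5.** *The sets $[\varphi]$ are exactly the Borel subsets of $Z$. For every model $\mathfrak M$, the map $\mathrm{tp}_{\mathfrak M}$ is a morphism into $\mathfrak Z$, its range $Z_{\mathfrak M}$ is a sub-process, and $[\![\varphi]\!]_{\mathfrak M}=\mathrm{tp}_{\mathfrak M}^{-1}([\varphi])$ for all $\varphi$.*

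*Proof.* The sets $[\varphi]$ form a $\sigma$-algebra of Borel sets which contains the generating algebra of sets $[\beta]$. Both $T(w,[\![\beta]\!]_{\mathfrak M})$ and $T_Z(\mathrm{tp}_{\mathfrak M}(w),[\beta])$ equal $\sup\{r\mid L_r\beta\in\mathrm{tp}_{\mathfrak M}(w)\}$. Probability measures which agree on a generating algebra are equal, so $\mathrm{tp}_{\mathfrak M}$ is a morphism. A Borel set disjoint from $Z_{\mathfrak M}$ has empty preimage, so $Z_{\mathfrak M}$ is a sub-process. The last assertion follows from Lemma 3.3. ∎

For a substitution $\sigma$, let $\sigma^*:Z\to Z$ be the type map of $\mathfrak Z^\sigma$. Thus $\sigma^*z\in[\varphi]$ if and only if $z\in[\sigma\varphi]$. A subset of $Z$ is *invariant* if it is closed under all the maps $\sigma^*$. Put
$$V_\varphi=\bigcap_\sigma[\sigma\varphi],\qquad S(\mathcal K)=\bigcup\{Z_{\mathfrak M}\mid\mathfrak M\text{ is a model over a member of }\mathcal K\}.$$

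**Lemma 3.6.** *Let $\mathcal K$ and $\mathcal K'$ be classes of processes.*

1. *$S(\mathcal K)$ is invariant, and $\varphi\in\mathrm{Log}(\mathcal K)$ if and only if $S(\mathcal K)\subseteq[\varphi]$.*
2. *$\mathrm{Log}(\mathcal K)\subseteq\mathrm{Log}(\mathcal K')$ if and only if $S(\mathcal K')\subseteq S(\mathcal K)$.*
3. *A sub-process $X$ of $\mathfrak Z$ validates $\varphi$ if and only if $X\subseteq V_\varphi$. If $X\in\mathcal K$, then $X\subseteq S(\mathcal K)$.*

*Proof.* Part 1 follows from Lemma 3.5 and the identity $\sigma^*\mathrm{tp}_{\mathfrak M}(w)=\mathrm{tp}_{\mathfrak M^\sigma}(w)$. Part 2 follows from Part 1, because each $Z\setminus\{z\}$ has the form $[\varphi]$. For Part 3, the valuations on $X$ are exactly the maps $p\mapsto[\sigma p]\cap X$. Under such a valuation, $z\in X$ has type $\sigma^*z$. ∎

The next lemma lets a type carry a real parameter. For $y\in2^{\mathbb N}$, let $\tau_y$ be the substitution
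$$\tau_yp_{2n}=p_n,\qquad\tau_yp_{2n-1}=\begin{cases}\top&\text{if }y(n)=1,\\ \bot&\text{if }y(n)=0,\end{cases}$$
and put $z\oplus y=\tau_y^*z$.

**Lemma 3.7.** *The map $(z,y)\mapsto z\oplus y$ is continuous and injective. If $S$ is invariant, then $z\oplus y\in S$ if and only if $z\in S$.*

*Proof.* We have $\beta\in z\oplus y$ if and only if $\tau_y\beta\in z$, and this depends on finitely many coordinates of $(z,y)$. The odd variables in $z\oplus y$ determine $y$. The substitution $\pi p_n=p_{2n}$ satisfies $\pi^*(z\oplus y)=z$. This proves injectivity, and shows that each of $z$ and $z\oplus y$ is obtained from the other by a substitution. ∎

### 3.2 Ultrafilter Extensions and Canonical Processes

A *fragment* is a countable set $\mathbb A\supseteq\mathsf{PL}$ of formulas closed under subformulas, negation, finite conjunction and the operators $L_r$. Every formula belongs to a fragment. If $\Gamma$ is closed under necessitation, then
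$$Z(\Gamma,\mathbb A)=\bigcap\{[\varphi]\mid\varphi\in\Gamma\cap\mathbb A\}$$
is a Borel sub-process of $\mathfrak Z$, since each of its points gives probability one to each of these countably many sets.

**Definition 3.8.** Let $\mathbb A$ be a fragment.

1. The *$\mathbb A$-canonical process* of a logic $\Lambda$ is $Z(\Lambda,\mathbb A)$. The logic is *$\mathbb A$-canonical* if this process validates $\Lambda$. It is *canonical* if it is $\mathbb A$-canonical for some fragment $\mathbb A$.
2. The *$\mathbb A$-ultrafilter extension* of a model $\mathfrak M$ is the process $\mathfrak{Ue}_{\mathbb A}(\mathfrak M)=Z(\Gamma,\mathbb A)$, where $\Gamma$ is the set of formulas valid in $\mathfrak M$. A class is *closed under $\mathbb A$-ultrafilter extensions* if it contains $\mathfrak{Ue}_{\mathbb A}(\mathfrak M)$ for every model $\mathfrak M$ over one of its members.

The points of $Z(\Lambda,\mathbb A)$ correspond to the maximal satisfiable subsets of $\mathbb A$ that contain $\Lambda\cap\mathbb A$. An $\mathbb A$-canonical logic is canonical over every larger fragment as well.

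A point $z$ of $\mathfrak{Ue}_{\mathbb A}(\mathfrak M)$ can be identified with the ultrafilter $\{[\![\varphi]\!]_{\mathfrak M}\mid\varphi\in\mathbb A,\ z\in[\varphi]\}$ of the algebra of $\mathbb A$-definable sets. For $\mathbb A=\mathsf{PL}$, the truth lemma of [4] shows that these are exactly the nested Archimedean ultrafilters of $\mathcal B_{\mathfrak M}$. So we recover the construction used there.

**Lemma 3.9.**

1. *Every canonical logic is complete and countably axiomatized.*
2. *If $[\theta]$ is invariant and $\mathbb A$ is a fragment containing $\theta$, then $\Lambda_\theta$ is $\mathbb A$-canonical and $\mathcal C_\theta$ is closed under $\mathbb A$-ultrafilter extensions.*

*Proof.* 1. Let $\Lambda$ be $\mathbb A$-canonical and let $\theta=\bigwedge(\Lambda\cap\mathbb A)$. Then
$$\Lambda\subseteq\mathrm{Log}(\{Z(\Lambda,\mathbb A)\})\subseteq\{\psi\mid[\theta]\subseteq[\psi]\}\subseteq\Lambda_\theta\subseteq\Lambda.$$

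2. Invariance says that $[\theta]\subseteq V_\theta$. The processes in question are contained in $[\theta]$, so they validate $\theta$ by Lemma 3.6(3). ∎

## 4 The Goldblatt-Thomason Theorem

We first show that a class with the GT$^+$-property can be recovered from its types.

**Lemma 4.1.** *Let $\mathcal C$ have the GT$^+$-property, and let $S=S(\mathcal C)$.*

1. *Some model $\mathfrak N$ over a member of $\mathcal C$ has $Z_{\mathfrak N}=S$.*
2. *Let $\mathfrak M$ be a model over $\mathfrak P=\langle\Omega,\Sigma,T\rangle$ such that the sets $v(p)$ generate $\Sigma$. Then $\mathfrak P\in\mathcal C$ if and only if $Z_{\mathfrak M}\subseteq S$.*

*Proof.* 1. For each $z\in S$ choose a model over a member of $\mathcal C$ which realizes $z$, and take the disjoint union.

2. One direction is the definition of $S$. Suppose that $Z_{\mathfrak M}\subseteq S$. By Part 1 and Lemma 3.5, the sub-process $S$ of $\mathfrak Z$ is a zigzag image of a member of $\mathcal C$. So $S\in\mathcal C$, and its sub-process $Z_{\mathfrak M}$ is in $\mathcal C$ too.

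Let $s:Z_{\mathfrak M}\to\Omega$ be any right inverse of $\mathrm{tp}_{\mathfrak M}$. Each $N\in\Sigma$ has the form $\mathrm{tp}_{\mathfrak M}^{-1}(B)$ with $B$ Borel. Then
$$s^{-1}(N)=B\cap Z_{\mathfrak M},\qquad T(s(z),N)=T_Z(z,B).$$
Thus $s$ is a morphism. The ranges of all such $s$ cover $\Omega$. Hence $\mathfrak P$ is a zigzag image of a disjoint union of copies of $Z_{\mathfrak M}$, and $\mathfrak P\in\mathcal C$. ∎

**Lemma 4.2.** *For every formula $\varphi$, the set $S(\mathcal C_\varphi)$ is coanalytic.*

*Proof.* **Claim 1:** $V_\varphi$ is coanalytic.

Fix $z\in Z$. Suppose that $[\sigma p]$ and $[\sigma'p]$ differ by a $\lambda_z$-null set for each $p$. Then so do $[\sigma\psi]$ and $[\sigma'\psi]$ for each $\psi$. This follows by induction on $\psi$, since by (1) a $\lambda_z$-null set is $T_Z(x,\cdot)$-null for $\lambda_z$-almost all $x$. As $\lambda_z(\{z\})\ge1/2$, we get $z\in[\sigma\varphi]$ if and only if $z\in[\sigma'\varphi]$.

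For $h$ in the Polish space $\mathsf{PL}^{\mathbb N\times\mathbb N}$, put $\sigma_hp_i=\bigvee_m\bigwedge_{k\ge m}h(i,k)$. Given $z$ and $\sigma$, we can choose $h$ with
$$\lambda_z([h(i,k)]\mathbin\triangle[\sigma p_i])<2^{-k}\qquad\text{for all }i,k,$$
because the sets $[\beta]$ form a generating algebra. By the Borel-Cantelli lemma, $[\sigma_hp_i]$ and $[\sigma p_i]$ differ by a $\lambda_z$-null set. Therefore
$$V_\varphi=\{z\mid z\in[\sigma_h\varphi]\text{ for all }h\}.$$
By induction on $\psi$, the set $\{(h,z)\mid z\in[\sigma_h\psi]\}$ is Borel. The step for $L_r$ uses that $(h,z)\mapsto T_Z(z,E_h)$ is Borel for Borel $E$. This proves the claim.

**Claim 2:** $S(\mathcal C_\varphi)=\{z\mid\lambda_z(V_\varphi)=1\}$.

Let $z\in Z_{\mathfrak M}$, where $\mathfrak M$ is a model over a member of $\mathcal C_\varphi$. Then $Z_{\mathfrak M}\subseteq V_\varphi$. If $[\theta]\supseteq V_\varphi$, then $\theta$, and hence $\theta^\Box$, is valid in $\mathfrak M$. So $\lambda_z([\theta])=1$. Thus $V_\varphi$ has outer measure one, and it is $\lambda_z$-measurable by Claim 1.

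Conversely, let $\lambda_z(V_\varphi)=1$. Choose $\theta$ with $[\theta]\subseteq V_\varphi$ and $\lambda_z([\theta])=1$. Then $[\theta^\Box]$ is a sub-process which contains $z$ and is contained in $V_\varphi$. By Lemma 3.6(3), $z\in S(\mathcal C_\varphi)$.

The lemma follows from the two claims and Fact 2.4(3), applied to the kernel $z\mapsto\lambda_z$. ∎

**Theorem 4.3 (Goldblatt-Thomason theorem for $\mathsf{PL}_{\omega_1}$).** *Let $\mathcal C$ be a class of Markov processes.*

1. *$\mathcal C$ is defined by a set of formulas if and only if it has the GT$^+$-property. In that case it is defined by $\mathrm{Log}(\mathcal C)$.*
2. *$\mathcal C$ is defined by one formula if and only if it has the GT$^+$-property and $S(\mathcal C)$ is coanalytic.*

*Proof.* Necessity is given by Lemmas 3.3 and 4.2. Suppose that $\mathcal C$ has the GT$^+$-property, and let $S=S(\mathcal C)$.

1. Let $\mathfrak P\vDash\mathrm{Log}(\mathcal C)$. Every countably generated event sub-process $\mathfrak P'$ also validates $\mathrm{Log}(\mathcal C)$, so $S(\{\mathfrak P'\})\subseteq S$ by Lemma 3.6(2). Applying Lemma 4.1(2) to a valuation that enumerates generators gives $\mathfrak P'\in\mathcal C$. Hence $\mathfrak P\in\mathcal C$.

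2. If $S$ is coanalytic, then $Z\setminus S$ is the projection of a Borel set $E\subseteq Z\times2^{\mathbb N}$. By Lemmas 3.5 and 3.7 and Fact 2.4(1), there is a formula $\varphi$ with
$$[\neg\varphi]=\{z\oplus y\mid(z,y)\in E\}.$$
By Lemma 3.7, an invariant set is disjoint from $[\neg\varphi]$ if and only if it is contained in $S$. So $\mathfrak P\vDash\varphi$ if and only if $S(\{\mathfrak P\})\subseteq S$. By Lemma 3.6(2) and Part 1, this is equivalent to $\mathfrak P\in\mathcal C$. ∎

## 5 Completeness and Canonicity

We compare provability with validity along families of formulas. For a formula $\chi$ and a set $\Lambda$ of formulas, define
$$I(\chi,\Lambda)=\{y\in2^{\mathbb N}\mid\tau_y\chi\in\Lambda\}.$$

**Lemma 5.1.** *For all formulas $\varphi$ and $\chi$, the set $I(\chi,\Lambda_\varphi)$ is $\boldsymbol\Sigma^1_2$.*

*Proof.* Apply Fact 2.4(4) to $\mathbb N\times\mathbb N\times Z$, and let $B_c$ be the Borel set with code $c\in D$. Choose substitutions $\sigma^c_i$ with
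$$[\sigma^c_ip_j]=\{z\mid(i,j,z)\in B_c\}.$$
The set $[\sigma\psi]$ depends only on $\psi$ and the sets $[\sigma p]$. So in Lemma 2.3 it suffices to consider the sequences $(\sigma^c_i)_i$ with $c\in D$.

Call $E\subseteq D\times Z$ *bianalytic* if it is the intersection of $D\times Z$ with an analytic set, and also with a coanalytic set. These sets form a $\sigma$-algebra on $D\times Z$. By Fact 2.4(3), if $E$ is bianalytic, then so is $\{(c,z)\in D\times Z\mid T_Z(z,E_c)\ge r\}$. By induction on $\psi$, each set
$$\{(c,z)\in D\times Z\mid z\in[\sigma^c_i\psi]\}$$
is therefore bianalytic. In particular, there is an analytic set $A'\subseteq2^{\mathbb N}\times Z$ with $A'_c=\bigcap_i[\sigma^c_i\varphi^\Box]$ for $c\in D$. By Lemma 2.3, $\tau_y\chi\in\Lambda_\varphi$ if and only if
$$\exists c\,\big(c\in D\ \text{ and }\ \forall z\,((c,z)\notin A'\ \text{ or }\ z\oplus y\in[\chi])\big).$$
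The condition following $\exists c$ is coanalytic. ∎

**Lemma 5.2.** *Suppose that $S(\mathcal K)$ is coanalytic and not Borel. Then every $\boldsymbol\Pi^1_2$ set $P\subseteq2^{\mathbb N}$ equals $I(\chi,\mathrm{Log}(\mathcal K))$ for some formula $\chi$.*

*Proof.* Let $S=S(\mathcal K)$. By Fact 2.4(2), there are Borel families of linear orders $W_z$, for $z\in Z$, and $U_{y,x}$, for $y,x\in2^{\mathbb N}$, such that

- $z\in S$ if and only if $W_z$ is a well-order;
- $y\notin P$ if and only if $U_{y,x}$ is a well-order for some $x$.

The order types of the $W_z$ with $z\in S$ are unbounded in $\omega_1$, since otherwise $S$ would be Borel. So a linear order on $\mathbb N$ is a well-order exactly when it embeds in some $W_z$ with $z\in S$. It follows that
$$y\notin P\iff U_{y,x}\text{ embeds in }W_z\text{ for some }x\in2^{\mathbb N}\text{ and }z\in S.\tag{2}$$

Fix a Borel bijection $u\mapsto(x_u,e_u)$ from $2^{\mathbb N}$ onto $2^{\mathbb N}\times\mathbb N^{\mathbb N}$. The set
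$$E=\{(z,u,y)\mid e_u\text{ is an order embedding of }U_{y,x_u}\text{ in }W_z\}$$
is Borel, and $(z,u,y)\mapsto(z\oplus u)\oplus y$ is a continuous injection. By Fact 2.4(1) and Lemma 3.5, the image of $E$ is $[\neg\chi]$ for some $\chi$. For each $y$ we then have
$$[\neg\tau_y\chi]=\{z'\mid z'\oplus y\in[\neg\chi]\}=\{z\oplus u\mid(z,u,y)\in E\}.$$
By Lemma 3.7, this set meets $S$ exactly when $(z,u,y)\in E$ for some $u$ and some $z\in S$. By (2), this happens exactly when $y\notin P$. Hence $\tau_y\chi\in\mathrm{Log}(\mathcal K)$ if and only if $y\in P$. ∎

**Theorem 5.3.** *For every class $\mathcal K$ of Markov processes, the following are equivalent:*

1. *$\mathrm{Log}(\mathcal K)$ is countably axiomatized;*
2. *$S(\mathcal K)$ is Borel;*
3. *$\mathrm{Log}(\mathcal K)$ is canonical.*

*If $\mathcal K$ has the GT$^+$-property, they are also equivalent to:*

4. *$\mathcal K$ is closed under $\mathbb A$-ultrafilter extensions for some fragment $\mathbb A$.*

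*Proof.* $1\Rightarrow2$. Let $\mathrm{Log}(\mathcal K)=\Lambda_\varphi$. Then $\varphi$ is a complete axiom, so $\mathrm{Log}(\mathcal K)=\mathrm{Log}(\mathcal C_\varphi)$. By Lemmas 3.6(2) and 4.2, $S(\mathcal K)=S(\mathcal C_\varphi)$ is coanalytic. If it were not Borel, Lemmas 5.1 and 5.2 would make every $\boldsymbol\Pi^1_2$ set $\boldsymbol\Sigma^1_2$. This contradicts Fact 2.4(5).

$2\Rightarrow3$. Let $S(\mathcal K)=[\theta]$. By Lemma 3.6(1), the set $[\theta]$ is invariant and
$$\mathrm{Log}(\mathcal K)=\{\psi\mid{}\vDash\theta\to\psi\}=\Lambda_\theta.\tag{3}$$
Now apply Lemma 3.9(2).

$3\Rightarrow1$. This is Lemma 3.9(1).

Assume now that $\mathcal K$ has the GT$^+$-property.

$2\Rightarrow4$. By (3) and Theorem 4.3(1), $\mathcal K=\mathcal C_\theta$. So Lemma 3.9(2) applies again.

$4\Rightarrow2$. Take $\mathfrak N$ as in Lemma 4.1(1). Since $\mathfrak{Ue}_{\mathbb A}(\mathfrak N)\in\mathcal K$, Lemma 3.6(3) gives
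$$S(\mathcal K)=Z_{\mathfrak N}\subseteq\mathfrak{Ue}_{\mathbb A}(\mathfrak N)\subseteq S(\mathcal K).$$
Thus $S(\mathcal K)$ equals the Borel set $\mathfrak{Ue}_{\mathbb A}(\mathfrak N)$. ∎

**Corollary 5.4.**

1. *A logic is canonical if and only if it is complete and countably axiomatized.*
2. *A class of Markov processes is defined by a complete axiom if and only if it has the GT$^+$-property and is closed under $\mathbb A$-ultrafilter extensions for some fragment $\mathbb A$.*

*Proof.* Part 1 combines Lemma 3.9(1) with Theorem 5.3. For Part 2, Theorem 4.3(1) shows that $\mathcal C$ is defined by a complete axiom exactly when it has the GT$^+$-property and $\mathrm{Log}(\mathcal C)$ is countably axiomatized. Now use Theorem 5.3. ∎

**Remark 5.5.** The obstruction is not tied to the rules in Definition 2.2. If $S(\mathcal C_\varphi)$ is not Borel, Lemma 5.2 excludes every calculus for $\mathrm{Log}(\mathcal C_\varphi)$ in which provability of $\tau_y\chi$ is, for each $\chi$, a $\boldsymbol\Sigma^1_2$ condition on $y$.

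### 5.1 Uniform Axioms

We now describe the canonical logics syntactically. *Terms* are given by
$$t::=p_i\mid a\mid at\mid t+t\mid\max(t,t)\mid\mathsf Et\qquad(a\in\mathbb Q).$$
Minima and $|t|=\max(t,-t)$ are abbreviations. In a process, an assignment $\bar N$ of measurable sets $N_i$ to the variables $p_i$ gives each term a bounded measurable value $t(w,\bar N)$. Here $p_i$ denotes the indicator of $N_i$, and
$$(\mathsf Et)(w,\bar N)=\int t(x,\bar N)\,T(w,dx).$$
The *weight* of a term is defined by
$$\ell(p_i)=1/i,\qquad\ell(a)=0,\qquad\ell(at)=|a|\,\ell(t),\qquad\ell(\mathsf Et)=2\ell(t),$$
$$\ell(s+t)=\ell(\max(s,t))=\ell(s)+\ell(t).$$
Fix $w$, and let $\delta=\max_i\,i\,\lambda_w(N_i\mathbin\triangle N_i')$, where $i$ ranges over the variables concerned. By induction on $t$ and the second inequality in (1), the distance between $t(\cdot,\bar N)$ and $t(\cdot,\bar N')$ in $L^1(\lambda_w)$ is at most $\ell(t)\delta$. The first inequality in (1) then gives
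$$|t(w,\bar N)-t(w,\bar N')|\le2\ell(t)\delta.\tag{4}$$

**Definition 5.6.** The *uniform expressions of arity $n\ge0$* are generated as follows.

1. Each term of weight at most $1$ with variables among $p_1,\dots,p_n$ is one. Its value is truncated to $[0,1]$.
2. If $\Phi_1,\Phi_2,\dots$ have arity $n$, then so do $\sup_i\Phi_i$ and $\inf_i\Phi_i$.
3. If $\Phi$ has arity $n+1$, then $\sup_{p_{n+1}}\Phi$ has arity $n$.

A *uniform sentence* is a uniform expression of arity $0$.

For non-empty $\mathcal B\subseteq\Sigma$, let $\Phi^{\mathcal B}(w,\bar N)$ be the value of $\Phi$ when the quantifiers in Clause 3 range over $\mathcal B$. This value increases with $\mathcal B$. In $\mathfrak Z$ we omit the superscript when $\mathcal B=\{[\beta]\mid\beta\in\mathsf{PL}\}$.

For a uniform sentence $\Phi$, all suprema and infima in $\Phi(z)$ are countable. So there is a formula $\mathrm{ax}(\Phi)$ with
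$$[\mathrm{ax}(\Phi)]=\{z\mid\Phi(z)=0\}.$$
It can be written down by recursion, and only the step for $\mathsf E$ needs comment. If $b_0$ is a rational lower bound for $t$, then '$\mathsf Et>a$' is the disjunction of all formulas $\bigwedge_{j=1}^mL_{r_j}(t>b_j)$ with rational $b_0<b_1<\dots<b_m$ and $b_0+\sum_j(b_j-b_{j-1})r_j>a$.

A *uniform axiom* is a formula built from formulas $\mathrm{ax}(\Phi)$ by countable conjunctions and disjunctions.

**Lemma 5.7.** *If $\theta$ is a uniform axiom, then $[\theta]$ is invariant. Moreover, $\theta$ is valid in $\langle\Omega,\Sigma,T\rangle$ if and only if it holds at every state $w$ when each $\mathrm{ax}(\Phi)$ is read as $\Phi^\Sigma(w)=0$.*

*Proof.* By (4) and induction, every uniform expression satisfies
$$|\Phi^{\mathcal B}(w,\bar N)-\Phi^{\mathcal B}(w,\bar N')|\le2\delta.$$
An algebra is dense in the $\sigma$-algebra that it generates, for the pseudometric $\lambda_w(N\mathbin\triangle N')$. A second induction therefore shows that the two give $\Phi$ the same value. In particular, $\Phi(z)$ is unchanged if the quantifiers range over all Borel sets.

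Since type maps are morphisms, every uniform sentence satisfies
$$\Phi(\mathrm{tp}_{\mathfrak M}(w))=\Phi^{\mathcal B_{\mathfrak M}}(w)\le\Phi^\Sigma(w).\tag{5}$$
For $\mathfrak M=\mathfrak Z^\sigma$, this says that $\Phi(\sigma^*z)\le\Phi(z)$. So $[\mathrm{ax}(\Phi)]$ is invariant, and invariance passes to unions and intersections.

The 'if' part of the second assertion follows from (5). For the other part, fix $w$. The sentences $\Phi$ occurring in $\theta$ have countably many subexpressions. So there is a countable $\mathcal B\subseteq\Sigma$ which, for each quantified subexpression and each tuple of parameters from $\mathcal B$, contains a sequence of sets approaching the supremum over $\Sigma$ at $w$. By induction, $\Phi^{\mathcal B}(w)=\Phi^\Sigma(w)$ for these sentences. A valuation enumerating $\mathcal B$ then gives equality in (5) for all of them. ∎

The converse follows the scheme of Lusin's proof of the separation theorem. The weights turn a failure of separation into a Cauchy sequence of substitutions.

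**Lemma 5.8.** *Every invariant Borel set $S\subseteq Z$ equals $[\mathrm{ax}(\Phi)]$ for a uniform sentence $\Phi$.*

*Proof.* We may assume that $S\ne\emptyset,Z$. When a finitary formula $\beta$ occurs as an argument, it stands for $[\beta]$.

There are countably many functions $z\mapsto t(z,\beta_1,\dots,\beta_n)$, and they are Borel. Choose a Polish topology on $Z$, with the same Borel sets, in which they are continuous. Choose continuous surjections $f:\mathbb N^{\mathbb N}\to S$ and $g:\mathbb N^{\mathbb N}\to Z\setminus S$ (see [12, Section 13]). Let $\gamma_1,\gamma_2,\dots$ list the variables, each infinitely often.

A *node* of length $n$ is a triple $(a,b,\bar\beta)\in\mathbb N^n\times\mathbb N^n\times\mathsf{PL}^n$. Call it *separated* if some uniform expression $\Phi$ of arity $n$ satisfies
$$\Phi(f(x),\bar\beta)=0\ \text{ for all }x\supseteq a,\qquad\Phi(g(x'),\gamma_1,\dots,\gamma_n)=1\ \text{ for all }x'\supseteq b.$$
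It suffices to show that the node of length $0$ is separated.

**Claim 1:** If each immediate extension $(ai,bj,\bar\beta\beta)$ of a node is separated, then so is the node.

Let $\Phi_{ij\beta}$ separate this extension, and put
$$\Phi=\inf_i\,\sup_j\,\sup_{p_{n+1}}\,\inf_\beta\,\Phi_{ij\beta}.$$
For $x\supseteq a$, take $i=x(n+1)$. For each $j$ and each value $[\beta]$ of $p_{n+1}$, the expression $\Phi_{ij\beta}$ vanishes at $f(x)$. So $\Phi(f(x),\bar\beta)=0$. For $x'\supseteq b$ and any $i$, take $j=x'(n+1)$ and give $p_{n+1}$ the value $[\gamma_{n+1}]$. Then every $\Phi_{ij\beta}$ has value $1$ at $g(x')$. This proves the claim.

Suppose that the node of length $0$ is not separated. By Claim 1, there is an infinite branch $(x,x',(\beta_n)_n)$ of nodes that are not separated. Put $z=f(x)\in S$ and $z'=g(x')\notin S$. From now on, $\bar\beta$ and $\bar\gamma$ denote the infinite sequences.

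**Claim 2:** $|t(z,\bar\beta)-t(z',\bar\gamma)|\le\ell(t)$ for every term $t$.

Otherwise there are rationals $c,d$ such that $t'=ct+d$ has weight at most $1$, while $t'(z,\bar\beta)<0$ and $t'(z',\bar\gamma)>1$. By continuity, $t'$ separates every sufficiently long node on the branch. This is a contradiction.

**Claim 3:** There is a substitution $\sigma$ such that every term has the same value at $\sigma^*z$ and at $z'$ in the model $\mathfrak Z$.

Let $n(i,1)<n(i,2)<\cdots$ be the indices $n$ with $\gamma_n=p_i$. For $k\le k'$ and $m\ge0$, the term $\mathsf E^m|p_{n(i,k)}-p_{n(i,k')}|$ has weight at most $2^{m+2}/k$ and vanishes at $(z',\bar\gamma)$. Claim 2 gives
$$\lambda_z\big([\beta_{n(i,k)}]\mathbin\triangle[\beta_{n(i,k')}]\big)\le\sum_{m\ge0}2^{-m-1}\min(1,2^{m+2}/k),$$
and the right side tends to $0$ as $k\to\infty$. Hence the sets $[\beta_{n(i,k)}]$ converge in $L^1(\lambda_z)$ to a Borel set. Choose $\sigma$ so that $[\sigma p_i]$ is this set, for each $i$.

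Given a term $t$, let $t_k$ result from replacing each $p_i$ by $p_{n(i,k)}$. Then $\ell(t_k)\to0$. For every $k$, the number $t_k(z',\bar\gamma)$ is the value of $t$ at $z'$ in $\mathfrak Z$. By (4), $t_k(z,\bar\beta)$ converges to the value of $t$ at $z$ in $\mathfrak Z^\sigma$, which is its value at $\sigma^*z$ in $\mathfrak Z$. Applying Claim 2 to the terms $t_k$ proves Claim 3.

Finally, terms separate the points of $\mathfrak Z$. To see this, let $\mathcal F$ be the $\sigma$-algebra generated by the sets $\{t>0\}$. These sets are closed under finite intersections, and
$$T_Z(\cdot,\{t>0\})=\lim_k\mathsf E\min(1,\max(0,kt))$$
is $\mathcal F$-measurable. By Dynkin's lemma, $T_Z(\cdot,N)$ is $\mathcal F$-measurable for all $N\in\mathcal F$. By induction, $\mathcal F$ contains every $[\beta]$, so it separates points.

Thus $z'=\sigma^*z$. Since $S$ is invariant, $z'\in S$, a contradiction. ∎

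**Theorem 5.9.** *A logic is complete and countably axiomatized if and only if it equals $\Lambda_\theta$ for a uniform axiom $\theta$.*

*Proof.* If $\theta$ is uniform, then $\Lambda_\theta$ is canonical and complete by Lemmas 5.7 and 3.9. Conversely, let $\mathrm{Log}(\mathcal K)$ be countably axiomatized. By Theorem 5.3, the invariant set $S(\mathcal K)$ is Borel. By Lemma 5.8, it equals $[\theta]$ for a uniform axiom $\theta$, and (3) gives $\mathrm{Log}(\mathcal K)=\Lambda_\theta$. ∎

### 5.2 Some Examples

For terms $s,t$ in the variable $p=p_1$, write $\forall p\,(s\le t)$ for $\mathrm{ax}(\sup_p\varepsilon(s-t))$, where the rational $\varepsilon>0$ makes the weight at most $1$.

**Example 5.10.** The following formulas are uniform axioms, and hence complete:
$$\bigwedge_{r\in\mathbb Q_0}\forall p\,\big(\mathsf E|\mathsf Ep-r|\le|\mathsf Ep-r|\big),\qquad\bigvee_{c\in\mathbb N}\bigwedge_{n\in\mathbb N}\forall p\,\big(|\mathsf E^{n+1}p-\mathsf E^np|\le c(1-1/c)^n\big).$$
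Lemma 5.7 identifies the classes that they define. Letting $r$ approach $T(w,N)$, we see that the first says that, for all $w$ and $N$, $T(x,N)=T(w,N)$ for $T(w,\cdot)$-almost all $x$. On countably generated processes this is the Harsanyi condition; compare [17]. The second says that, from each state, the $n$-step distributions converge geometrically fast in total variation.

**Example 5.11.** The formula $L_1p\to p$ defines the class $\mathcal R$ of processes in which $T(w,N)>0$ whenever $w\in N\in\Sigma$. Since $\Sigma$ is closed under countable intersections, the uniform axiom $\rho=\bigvee_k\forall p\,(p\le k\,\mathsf Ep)$ defines the same class. So $\rho$ is a complete axiom for $\mathcal R$. We show that $L_1p\to p$ is not.

On the group $2^{\mathbb N}$, let $e_n$ be the $n$-th unit vector and let $\mu$ be the uniform measure. Let $T$ move from $x$ to $x+e_n$ with probability $2^{-n}$. The formulas which hold $\mu$-almost everywhere under every Borel valuation form a logic $\Lambda$. If $v(p)=N$, then the set $F$ on which $L_1p\to p$ fails satisfies $F\cap N=\emptyset$ and $F+e_n\subseteq N$ for all $n$. Approximating $F$ by sets that depend on finitely many coordinates gives
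$$2\mu(F)=\mu(F\mathbin\triangle(F+e_n))\to0.$$
So $L_1p\to p$ belongs to $\Lambda$. Now let $\mathfrak M$ be the model with $v(p_n)=\{x\mid x(n)=1\}$. The cylinder of length $m$ around $x$ has $T(x,\cdot)$-measure $2^{-m}$, so $\rho$ fails everywhere in $\mathfrak M$. Thus $\rho\notin\Lambda$, and $\rho$ is not derivable from $L_1p\to p$.

This example also shows that Corollary 5.4(2) needs infinitary fragments. Let $\mathfrak M_m$ be the projection of $\mathfrak M$ to the first $m$ coordinates, with the variables beyond $p_m$ false. Its process lies in $\mathcal R$. Every finitary formula valid in $\biguplus_m\mathfrak M_m$ is valid in $\mathfrak M$. Hence $\mathfrak{Ue}_{\mathsf{PL}}(\biguplus_m\mathfrak M_m)$ contains $Z_{\mathfrak M}$ and refutes $\rho$. So $\mathcal R$ is not closed under $\mathsf{PL}$-ultrafilter extensions.

**Example 5.12.** Write $\Diamond$ for $\neg L_1\neg$. The McKinsey formula $L_1\Diamond p\to\Diamond L_1p$ defines a class $\mathcal C$ which has no complete axiom at all.

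Given a tree $U$ on $\mathbb N$, form a hypergraph with vertices $o$, $a_s$ and $b_s$, for $s\in\mathbb N^{<\mathbb N}$, and with edges
$$\{o,a_\emptyset\},\qquad\{a_s,b_s\},\qquad\{o,b_s\}\cup\{a_{sn}\mid sn\in U\}.$$
Suppose that the vertices are coloured black and white, with $o$ white and no edge monochromatic. Then $a_\emptyset$ is black, and whenever $a_s$ is black, so is some $a_{sn}$ with $sn\in U$. So $U$ has an infinite branch. Conversely, an infinite branch gives such a colouring: make $a_s$ black exactly along the branch, and give $b_s$ the opposite colour.

Let $\mathfrak P_U$ have as states a root, the edges and the vertices. The root moves to each edge with positive probability, each edge moves to each of its vertices with positive probability, and vertices are absorbing. There are no other transitions. We can use a fixed state set, with probabilities that are Borel functions of $U$.

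The McKinsey formula always holds at edges and vertices. It fails at the root exactly when $v(p)$ meets every edge and contains none. Hence $\mathfrak P_U\in\mathcal C$ if and only if $U$ is well-founded. Under a fixed valuation which names each state by a variable, the type of each state is a Borel function of $U$. If $S(\mathcal C)$ were Borel, Lemma 4.1(2) would make the set of well-founded trees Borel. By Theorem 5.3, $\mathrm{Log}(\mathcal C)$ is therefore not countably axiomatized.

## 6 A Variant for Countable Markov Chains

By a *chain* we mean a process with a non-empty countable state set in which all sets are measurable. A chain is also a first-order structure, with binary relations $T(x,\{x'\})\ge r$ for $r\in\mathbb Q_0$. For chains, Theorem 5.3 yields an analogue of Fine's theorem [6] together with its converse.

**Theorem 6.1.** *Let $\mathcal K$ be a class of chains closed under non-empty sub-processes, zigzag images and non-empty countable disjoint unions. The following are equivalent:*

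1. *$\mathrm{Log}(\mathcal K)$ is countably axiomatized;*
2. *$\mathrm{Log}(\mathcal K)$ is canonical;*
3. *$\mathcal K$ is the class of countable models of a sentence of $\mathcal L_{\omega_1\omega}$.*

*Proof.* Condition 3 holds if and only if, for each countable state set, the transition matrices of members of $\mathcal K$ form a Borel set. For an infinite state set this is the López-Escobar theorem: an isomorphism-invariant set of structures on $\mathbb N$ is Borel exactly when it is $\mathcal L_{\omega_1\omega}$-definable [12, Theorem 16.8]. For a finite state set, a Borel set of matrices is described by a quantifier-free infinitary formula in the states. The sentences for the different sizes can be combined by a disjunction.

By Theorem 5.3, it remains to show that these sets of matrices are Borel if and only if $S(\mathcal K)$ is Borel.

For $z\in Z$, let $X_z=\{x\mid\lambda_z(\{x\})>0\}$. The relation $x\in X_z$ is Borel and has countable sections. By the Lusin-Novikov theorem [12, Theorem 18.10], $X_z$ can be enumerated without repetitions by Borel functions of $z$. In particular, $Z_d=\{z\mid\lambda_z(X_z)=1\}$ is Borel. For $z\in Z_d$, (1) shows that $X_z$ is a sub-process containing $z$. It is a chain whose size and transition matrix are Borel functions of $z$.

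We claim that
$$S(\mathcal K)=\{z\in Z_d\mid X_z\in\mathcal K\}.\tag{6}$$
The inclusion from right to left is Lemma 3.6(3). Conversely, let $z\in Z_{\mathfrak M}$ for a model $\mathfrak M$ over a member of $\mathcal K$. The countable sub-process $Z_{\mathfrak M}$ belongs to $\mathcal K$, since it is a zigzag image, and $\lambda_z(Z_{\mathfrak M})=1$. So $z\in Z_d$, and $X_z$ is a sub-process of $Z_{\mathfrak M}$. This proves (6). Consequently, if the sets of matrices are Borel, so is $S(\mathcal K)$.

For the other direction, fix a countable state set and a valuation which names each state by a variable. Let $\mathfrak P$ be a chain on this set, and let $\mathfrak P_w$ be the sub-process of states reachable from $w$ in zero or more steps. The type map is an injective morphism, so it maps $\mathfrak P_w$ isomorphically onto $X_{\mathrm{tp}(w)}$. Since $\mathfrak P$ is a zigzag image of $\biguplus_w\mathfrak P_w$, it belongs to $\mathcal K$ if and only if every $\mathfrak P_w$ does. By (6), this means that $\mathrm{tp}(w)\in S(\mathcal K)$ for all $w$. If $S(\mathcal K)$ is Borel, this is a Borel condition on the matrix. ∎

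Call a chain *almost surely absorbed* if, from each state, it reaches an absorbing state with probability one. Call it *surely absorbed* if every infinite path of transitions of positive probability reaches an absorbing state.

**Corollary 6.2.** *The infinitary logic of each of the following classes is axiomatized by one uniform axiom: the chains with all states recurrent, the chains with all states positive recurrent, and the almost surely absorbed chains. The infinitary logic of the surely absorbed chains is not countably axiomatized.*

*Proof.* All four classes are closed under sub-processes and countable disjoint unions. A morphism $f$ sends the random trajectory from $w$ to the random trajectory from $f(w)$, does not increase return times, and preserves absorbing states. Paths of transitions of positive probability lift along $f$. So the classes are also closed under zigzag images.

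The first three classes are given by Borel conditions on the transition matrix. For the fourth, associate with a tree $U$ a chain on $\mathbb N^{<\mathbb N}$, Borel in $U$, in which $s$ moves to its immediate successors in $U$ and is absorbing if there are none. This chain is surely absorbed if and only if $U$ is well-founded, so the condition is not Borel. Theorems 6.1 and 5.9 now give the result. ∎

## 7 Conclusions and further studies

For a class with the GT$^+$-property, the set of realized types determines what infinitary probability logic can do. The class is always definable. It is definable by one formula exactly when this set is coanalytic, and by a complete axiom exactly when it is Borel. In the last case its logic is canonical and has a uniform axiom.

Our proof of canonicity gives no information about the fragment required. Example 5.11 shows that it may have to be infinitary even when the class is defined by a finitary formula. It would be interesting to determine which Borel ranks occur for the sets of types of such classes. A second problem is to describe the classes for which every defining formula is a complete axiom. By the same example, having a Borel set of types is not sufficient.

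## References

[1] I. Ben Yaacov, M. Doucha, A. Nies & T. Tsankov (2017): *Metric Scott Analysis*. Advances in Mathematics 318, pp. 46–87.

[2] N. Bezhanishvili, J. de Groot & L. S. Moss (2026): *Modal Measurable Logics via a Modal Loomis-Sikorski Representation Theorem*. arXiv:2606.31862.

[3] S. Chopoghloo & M. Pourmahdian (2024): *Dynamic Probability Logics: Axiomatization & Definability*. arXiv:2401.07235.

[4] S. Chopoghloo, M. Pourmahdian & R. Zoghifard (2026): *Goldblatt-Thomason Theorem for Probability Logic*. arXiv:2606.31865.

[5] F. Dahlqvist & T. Schmid (2021): *How to Write a Coequation*. arXiv:2109.11967.

[6] K. Fine (1975): *Some Connections between Elementary and Modal Logic*. In: Proceedings of the Third Scandinavian Logic Symposium, North-Holland, pp. 15–31.

[7] K. Fine (1975): *Normal Forms in Modal Logic*. Notre Dame Journal of Formal Logic 16, pp. 229–237.

[8] R. Furber, R. Mardare & M. Mio (2019): *Probabilistic Logics Based on Riesz Spaces*. arXiv:1903.09463.

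[9] R. Goldblatt (1991): *The McKinsey Axiom Is Not Canonical*. Journal of Symbolic Logic 56, pp. 554–562.

[10] R. Goldblatt, I. Hodkinson & Y. Venema (2004): *Erdős Graphs Resolve Fine's Canonicity Problem*. Bulletin of Symbolic Logic 10, pp. 186–208.

[11] R. Goldblatt & S. K. Thomason (1975): *Axiomatic Classes in Propositional Modal Logic*. In: Algebra and Logic, Lecture Notes in Mathematics 450, Springer, pp. 163–173.

[12] A. S. Kechris (1995): *Classical Descriptive Set Theory*. Graduate Texts in Mathematics 156, Springer.

[13] D. Kozen, K. G. Larsen, R. Mardare & P. Panangaden (2013): *Stone Duality for Markov Processes*. In: LICS 2013, IEEE, pp. 321–330.

[14] D. Kozen, R. Mardare & P. Panangaden (2013): *Strong Completeness for Markovian Logics*. In: MFCS 2013, Lecture Notes in Computer Science 8087, Springer, pp. 655–666.

[15] A. Kurz & J. Rosický (2007): *The Goldblatt-Thomason Theorem for Coalgebras*. In: CALCO 2007, Lecture Notes in Computer Science 4624, Springer, pp. 342–355.

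[16] J. Malitz (1969): *Universal Classes in Infinitary Languages*. Duke Mathematical Journal 36, pp. 621–630.

[17] M. Meier (2012): *An Infinitary Probability Logic for Type Spaces*. Israel Journal of Mathematics 192, pp. 1–58.

[18] M. S. Moroni & P. Sánchez Terraf (2026): *The Complexity of Bisimilarity on Pointmass Processes*. arXiv:2604.06443.

[19] L. S. Moss & I. D. Viglizzo (2006): *Final Coalgebras for Functors on Measurable Spaces*. Information and Computation 204, pp. 610–636.

[20] J. Rutten (2000): *Universal Coalgebra: A Theory of Systems*. Theoretical Computer Science 249, pp. 3–80.

[21] H. Sahlqvist (1975): *Completeness and Correspondence in the First and Second Order Semantics for Modal Logic*. In: Proceedings of the Third Scandinavian Logic Symposium, North-Holland, pp. 110–143.

[22] S. K. Thomason (1975): *Reduction of Second-Order Logic to Modal Logic*. Zeitschrift für mathematische Logik und Grundlagen der Mathematik 21, pp. 107–114.
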